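# On Information Asymmetry in Multi-Agent Reinforcement Learning: Exact Equilibria by Learned Deterrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two learning agents in a discounted general-sum Markov game, one of whom sees the other's action before acting. Tampubolon, Ceribasic and Boche stated that Q-learning in this setting yields an almost Nash equilibrium in deterministic stationary policies. We show that such an equilibrium need not exist, and that one bit of memory both repairs and strengthens their statement. The uninformed agent keeps her ordinary Q-learning algorithm, with Boltzmann exploration at any fixed temperature. The informed agent never sees her opponent's rewards and learns a threat from action frequencies. In every communicating game, almost surely, both Q-tables converge, and after finitely many steps the learned strategies are pure, constant, and form an exact Nash equilibrium. The learning time is polynomial under bounded hitting times. The almost sure result extends to hierarchies with any number of agents.

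## I. Introduction

*Information asymmetry in applications.* Agents who share a system often decide in a fixed order. A base station answers a user's request, and a defender reacts to an attack. The later agent sees the earlier action, while the earlier agent may notice only its effect on her reward and on the state. Following [1], we call the earlier agent the *localized agent* (LA) and the later one the *globalized agent* (GA).

*Multi-agent learning.* Q-learning converges in a stationary environment, and a second learner destroys stationarity. The main result of [1] (Theorems 3 and 6 there) is that information asymmetry restores it in the limit. LA runs ordinary Q-learning, called LAQGI, and GA keeps one Q-table for each action of LA. The tables converge, and the greedy policies are claimed to form an $\epsilon$-Nash equilibrium, where $\epsilon$ vanishes with GA's temperature.

*Problem formulation.* The equilibrium claim fails in a game with two states (Proposition 7). The question behind it therefore remains:

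> *Can the informed agent, by observing actions alone, lead an ordinary Q-learner to a Nash equilibrium in every game?*

### Our Contributions

We answer this question affirmatively. LA's algorithm is left unchanged, and GA runs a new rule, *deterrence Q-learning* (DQL). Our main result, Theorem 5, goes beyond the statement of [1] in four respects.

- The equilibrium is exact at every fixed temperature of LA. No genericity of rewards or discount factors is needed.
- It withstands all randomized, history-dependent deviations, from every initial state.
- It is reached after finitely many steps, and we bound their number.
- Sufficient exploration is proved. In [1] it is a hypothesis, whose verification is left open.

Theorem 8 extends the almost sure result to any number of agents.

The result has three costs. GA's final strategy uses one bit of memory, LA's exploration must respond to her Q-values, and GA needs bounds on LA's learning rate. We show that the bit cannot be saved and that some responsiveness is necessary.

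The main idea is a simple test. GA slightly changes her reply to one action of LA and checks whether LA then plays that action less often. This happens exactly when the new reply lowers LA's Q-function. Repeating the test solves the zero-sum game over LA's rewards, although GA never sees them.

### Relation to Prior Works

**Equilibria of turn-based games:** Zinkevich, Greenwald and Littman [2] found turn-based games without deterministic stationary equilibria, and our counterexample is a variant of theirs. Approximating stationary equilibria of such games is PPAD-hard [3], [4]. Pure equilibria supported by threats are classical: see Thuijsman and Raghavan [5], and also [6]. Lemma 4 adapts that construction. Our contribution is that these equilibria can be learned when the punishing agent does not know what hurts her opponent. Threat-based learning in [7] uses observed payoffs of the opponent for general-sum games.

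**Multi-agent reinforcement learning:** Convergence to equilibrium is known for weakly acyclic games [8], for symmetric games up to an error $\epsilon$ [9], and for cooperative games with the present information structure [10]. For general-sum games, the recent guarantee of [11] is local and approximate, and the bound of [12] for Stackelberg Q-value iteration has a non-vanishing residual.

The closest general guarantee is that of Daskalakis, Golowich and Zhang [3]. In turn-based games it gives an $\epsilon$-Nash equilibrium for one initial distribution from polynomially many samples. It uses resets, a dedicated algorithm for every agent, and policies with a clock whose range grows as $\epsilon\to0$. We obtain an exact equilibrium for all initial states, from one trajectory, with one bit of memory and an unmodified Q-learner. Unlike [3], our polynomial bound needs a hitting-time assumption.

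**Probing and steering a learner:** Manipulation of Q-learners by an agent who knows their payoffs is studied in [13]. Interactive inverse reinforcement learning [14], [15] varies one agent's policy to estimate the other's reward. DQL shares the idea of probing, but estimates no reward. Its outer loop is a form of strategy iteration [16], and its noise analysis uses the decomposition of Tsitsiklis [17].

### Structure of Our Work

- Section II describes the game and the learning model.
- Section III introduces DQL and states its convergence.
- Section IV gives the equilibrium theorem and the counterexample.
- Section V treats hierarchies of agents.
- Section VI concludes, and Section VII contains the deferred proofs.

### Basic Notions and Notations

Norms are maximum norms, and inequalities between vectors are entrywise. Action sets are ordered, and "first" refers to this order. Every Bellman operator $T$ below is a monotone $\beta$-contraction. We use the standard fact [18] that $TX\ge X-c$, with a constant $c\geq0$, implies $X^*\ge X-c/(1-\beta)$ for the fixed point $X^*$. The symmetric statement also holds.

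## II. Model Description

### A. LA-GA Markov Game

The state set $\mathcal S$ and the action sets $\mathcal A$ of LA and $\mathcal B$ of GA are finite, with $|\mathcal A|\ge2$. Put $N=|\mathcal S||\mathcal A||\mathcal B|$. In state $S_t$, LA chooses $A_t$. GA observes it and chooses $B_t$. Agent $i\in\{\mathrm{lo},\mathrm{gl}\}$ receives $r^i(S_t,A_t,B_t)$, and the next state is drawn from $P(\cdot|S_t,A_t,B_t)$. Agent $i$ discounts by $\beta_i\in(0,1)$, and $\beta=\max_i\beta_i$.

**Definition 1:** A strategy pair is an *$\epsilon$-Nash equilibrium* if, from every initial state, neither agent can raise her expected discounted reward by more than $\epsilon$ with any randomized, history-dependent strategy. It is *exact* if $\epsilon=0$.

For $Q\in\mathbb R^{\mathcal S\times\mathcal A}$, a pair $x=(s,a)$, and a stationary GA policy $\eta$, let

$$(GQ)(x,b)=r^{\rm lo}(x,b)+\beta_{\rm lo}\sum_{s'}P(s'|x,b)\max_{a'}Q(s',a'),$$

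$$(T_\eta Q)(x)=\sum_b\eta(b|x)(GQ)(x,b),\qquad (T_*Q)(x)=\min_b\,(GQ)(x,b).$$

Denote the fixed points by $Q^\eta$ and $Q^*$, and their maxima over $a$ by $V^\eta$ and $V^*$. Thus $Q^\eta$ is LA's optimal Q-function against $\eta$, and $Q^*\le Q^\eta$. Let $\pi^*(s)$ be the first maximizer of $Q^*(s,\cdot)$. A *threat* is a map $\rho:\mathcal S\times\mathcal A\to\mathcal B$. It is *optimal* if $Q^\rho=Q^*$.

For $\pi:\mathcal S\to\mathcal A$, GA's optimal Q-function $R^\pi$ against $\pi$ solves

$$R^\pi(x,b)=r^{\rm gl}(x,b)+\beta_{\rm gl}\sum_{s'}P(s'|x,b)\max_{b'}R^\pi(s',\pi(s'),b').$$

Let $g^*(s)$ be the first maximizer of $R^{\pi^*}(s,\pi^*(s),\cdot)$. The *gap* $\Delta$ is the smallest positive number among

$$(GQ^*)(x,b)-Q^*(x),\qquad V^*(s)-Q^*(s,a),\qquad R^{\pi^*}(s,\pi^*(s),g^*(s))-R^{\pi^*}(s,\pi^*(s),b),$$

with $\Delta=1$ if all of them vanish. Hence $\Delta>0$ in every game.

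### B. Game Learning Model

Learning takes place along one trajectory. Each agent observes the states and her own actions and rewards, and GA also observes LA's actions. Neither knows $P$ or the reward functions.

LA runs LAQGI. She draws $A_t\sim F(Q_t(S_t,\cdot))$ and updates the visited entry:

$$Q_{t+1}(S_t,A_t)=(1-\alpha_t)Q_t(S_t,A_t)+\alpha_t\Big[r^{\rm lo}(S_t,A_t,B_t)+\beta_{\rm lo}\max_aQ_t(S_{t+1},a)\Big].\tag{1}$$

Fix $M\ge1$ that bounds the initial tables and satisfies $\|r^i\|\le(1-\beta_i)M$ for both agents. All tables and fixed points then have norm at most $M$.

**Assumptions 1:**

**(A1)** The game is communicating: every state can be reached from every state with positive probability under some joint actions.

**(A2)** LA's learning policy is responsive. That is, there are $p,\lambda\in(0,1]$ and $L\ge1$ such that, for all $q,q'\in[-M,M]^{\mathcal A}$:

1. $F_a(q)\ge p$ and $|F_a(q)-F_a(q')|\le L\|q-q'\|$;
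2. $F_a(q)-F_c(q)\ge\lambda(q_a-q_c)$ whenever $q_a\ge q_c$;
3. $F_a(q')-F_a(q)\ge\lambda\zeta$ whenever $\zeta\ge0$ and $q'_a-q'_c\ge q_a-q_c+\zeta$ for all $c\ne a$.

**(A3)** The rate $\alpha_t$ is determined by LA's observations up to $A_t$, and $0<\gamma_t\le\alpha_t\le\bar\gamma_t\le1$. The two bounds are deterministic and known to GA. The sequence $\gamma_t$ is nonincreasing, $\sum_t\gamma_t=\infty$, and $\sum_t\bar\gamma_t^2<\infty$.

The summability hypothesis of [1] forces every state to recur, so it implies (A1). GA need not know $F$, $p$, $\lambda$, $L$, $M$ or $\beta_{\rm lo}$.

**Example 1 (Boltzmann policy):** For any $\tau>0$, the policy $F_a(q)\propto e^{q_a/\tau}$ satisfies (A2) with $p=e^{-2M/\tau}/|\mathcal A|$, $L=\max(1,1/\tau)$ and $\lambda=\min(1,p^2/\tau)$. Indeed, its derivative in direction $v$ is $\tau^{-1}\sum_{c\ne a}F_aF_c(v_a-v_c)$, which gives the Lipschitz bound and property 3. Property 2 follows from $F_a-F_c=F_c(e^{(q_a-q_c)/\tau}-1)$.

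We call integers $H,h\ge1$ *exploration constants* if the following holds for every $k\ge2$. Suppose that LA always gives each action probability at least $p$, and GA at least $1/(k|\mathcal B|)$. Then, after any history, any given triple $(s,a,b)$ occurs within $Hk^h$ steps with probability at least $1/2$.

Under (A1), $h=|\mathcal S|$ works for some $H$. To see this, note that each triple occurs within $|\mathcal S|$ steps with probability at least $(pP_{\min}/(k|\mathcal B|))^{|\mathcal S|}$, where $P_{\min}$ is the least positive transition probability.

The game has *hitting times bounded by $D$* if the expected time to the next visit of any state is at most $D$, however the agents act. The expected wait for a triple is then at most $Dk|\mathcal B|/p$. By Markov's inequality, $h=1$ and $H=\lceil2D|\mathcal B|/p\rceil$ work.

We fix exploration constants. GA uses only $h$, and she can always take $h=|\mathcal S|$.

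## III. Deterrence Q-Learning – Convergence Result

### A. What LA's Actions Reveal

A change of GA's reply at one pair affects all of LA's Q-values. It affects the value of that pair most, and this fixes the direction of LA's visible reaction.

**Lemma 1:** *Let $\eta$ and $\eta'$ differ only at $x=(s,a)$. Put*

$$d=(T_{\eta'}Q^\eta)(x)-Q^\eta(x),\qquad E=Q^{\eta'}-Q^\eta,\qquad \varphi=F_a(Q^{\eta'}(s,\cdot))-F_a(Q^\eta(s,\cdot)).$$

*If $d\ge0$, then $E\ge0$ and $\varphi\ge0$. If $d\le0$, then $E\le0$ and $\varphi\le0$. Moreover, $|E(x)|\ge|d|$ and*

$$\lambda(1-\beta)|d|\le|\varphi|\le\frac{L|d|}{1-\beta}.$$

*Proof:* Let $d\ge0$. The vector $T_{\eta'}Q^\eta-Q^\eta$ equals $d$ at $x$ and vanishes elsewhere. Therefore $Q^{\eta'}\ge T_{\eta'}Q^\eta\ge Q^\eta$, and so $E\ge0$, $E(x)\ge d$ and $\|E\|\le d/(1-\beta)$.

For $y\ne x$ we have $E(y)=(T_\eta Q^{\eta'}-T_\eta Q^\eta)(y)\le\beta\|E\|$. Hence $\|E\|=E(x)$, and $E(s,a)-E(s,c)\ge(1-\beta)d$ for every $c\ne a$. Properties 3 and 1 of (A2) give the bounds on $\varphi$. For $d\le0$, apply the same argument to $-E$. ∎

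### B. GA Q-Learning

GA works in rounds $k=2,3,\dots$. Throughout round $k$ we write $\delta=1/k$.

A *window* is an interval $[u,v)$, where $v$ is the first time after $u$ with

$$\sum_{u\le t<v}\gamma_t\ge k^{h+1}\qquad\text{and}\qquad\sum_{t\ge v}\bar\gamma_t^2\le(k+1)^{-5}.$$

A *phase with policy $\eta$* consists of two consecutive windows in which GA plays $\eta$. With $J$ denoting the second window, the phase returns the frequencies

$$f(a|s)=\frac{\sum_{t\in J}\gamma_t\mathbf 1\{S_t=s,A_t=a\}}{\sum_{t\in J}\gamma_t\mathbf 1\{S_t=s\}},\qquad 0/0:=0 .$$

For a threat $\rho$, the policy $\rho^\delta$ plays $\rho(x)$ with probability $1-\delta$ and a uniformly random action otherwise.

> **Algorithm 1: Deterrence Q-Learning (DQL)**
>
> **Initialization:** any threat $\rho$, any $\pi:\mathcal S\to\mathcal A$, and a table $R_0$.
>
> **In round $k=2,3,\dots$:**
>
> 1. *Read.* Put $\rho_k=\rho$ and run a phase with $\rho^\delta$. Let $\pi_k(s)$ be the first $a$ with $f(a|s)\ge\max_cf(c|s)-\delta^{1/2}$. Set $\pi=\pi_k$.
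> 2. *Test.* For each pair $x=(s,a)$ and each $b$ in turn:
>    - Run a phase with $\eta_0=\rho^\delta$, obtaining $f_0$.
>    - Form $\eta_1$ from $\eta_0$ by moving probability $\delta$ at $x$ from $\rho(x)$ to $b$. Run a phase with $\eta_1$, obtaining $f_1$.
>    - If $f_0(a|s)-f_1(a|s)>\delta^{3/2}$, *switch*: set $\rho(x)=b$.
> 3. *Output.* Let $g_k(s)$ be the first $b$ with $R_t(s,\pi_k(s),b)\ge\max_{b'}R_t(s,\pi_k(s),b')-\delta$. Output $(\pi_k,g_k,\rho_k)$.
>
> **At every step,** update the visited entry $y=(S_t,A_t,B_t)$:
> $$R_{t+1}(y)=(1-\gamma_t)R_t(y)+\gamma_t\Big[r^{\rm gl}(y)+\beta_{\rm gl}\max_bR_t(S_{t+1},\pi(S_{t+1}),b)\Big].\tag{2}$$

The schedule of windows is deterministic. Throughout round $k$, GA gives each action probability at least $\delta/|\mathcal B|$.

### C. Joint LA-GA Q-Learning

Put $K=6M/(1-\beta)$. We call round $k\geq3$ *late* if

$$\sqrt k\ge\frac{6LK}{1-\beta}\qquad\text{and}\qquad\Big(\frac{1+\beta}2\Big)^{\lfloor k/(7H)\rfloor}\le k^{-2}.\tag{3}$$

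All sufficiently large rounds are late. Section VII-A defines concentration events $\mathcal E_k$ and shows that

$$\Pr(\mathcal E_k^c)\le8Ne^{-k/8}\qquad(k\ge3).\tag{4}$$

A late round is *good* if $\mathcal E_k$ holds. Write

$$e_k=\|Q^{\rho_k}-Q^*\|,\qquad\kappa_k=\frac{3}{\lambda(1-\beta)\sqrt k},\qquad\epsilon_k=\frac{15}{\lambda(1-\beta)^3\sqrt k}.$$

**Lemma 2:** *In a good round $k$ the following hold.*

*(a) Each switch lowers $Q^\rho$ weakly everywhere and strictly at the tested pair.*

*(b) $e_{k+1}\le\beta e_k+\kappa_k$.*

*(c) Every maximizer of $Q^{\rho_k}(s,\cdot)$ passes the threshold of step 1, and every passing action is within $\kappa_k$ of the maximum.*

*(d) The same holds for $R^{\pi_k}(s,\pi_k(s),\cdot)$ and the threshold of step 3.*

**Theorem 3:** *Suppose that Assumptions 1 hold, that LA runs LAQGI, and that GA runs DQL. Then, almost surely, $Q_t\to Q^*$ and $R_t\to R^{\pi^*}$. Moreover, from some round on, $\pi_k=\pi^*$, $g_k=g^*$, and $\rho_k$ is one fixed optimal threat.*

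*More precisely, suppose that all rounds from $k_1$ on are good. Then $e_k\le2\kappa_k/(1-\beta)$ for all $k\ge2k_1$, and the output has its final value in every round $k\ge2k_1$ with $\epsilon_k<\Delta$.*

Both statements are proved in Section VII-A.

## IV. Optimality Analysis of LAQGI-DQL

### A. Exact Equilibrium

Given $(\pi,g,\rho)$, GA's *trigger strategy* $\sigma[\pi,g,\rho]$ keeps one bit. The bit is set, permanently, as soon as GA observes $A_t\ne\pi(S_t)$. She plays $g(S_t)$ while the bit is unset. She plays $\rho(S_t,A_t)$ once it is set, including in the step that sets it.

**Lemma 4:** *Suppose that $\|Q^\rho-Q^*\|\le e$ and that $Q^\rho(s,\pi(s))\ge V^\rho(s)-\kappa$ for all $s$. Put $\epsilon=(2e+\kappa)/(1-\beta)$. Then, for every $g:\mathcal S\to\mathcal B$, LA gains at most $\epsilon$ by deviating from $\pi$ against $\sigma[\pi,g,\rho]$.*

*If, in addition, each $g(s)$ is within $\kappa$ of maximizing $R^\pi(s,\pi(s),\cdot)$, then $(\pi,\sigma[\pi,g,\rho])$ is an $\epsilon$-Nash equilibrium.*

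*Proof:* Let $U$ be LA's value under $(\pi,g)$, and let $T_0$ be the Bellman operator that evaluates this pair for her. Then

$$(T_0V^*)(s)=(GQ^*)(s,\pi(s),g(s))\ge Q^*(s,\pi(s))\ge V^*(s)-\kappa-e .$$

Hence $U\ge V^*-(\kappa+e)/(1-\beta)$, and so $V^\rho\le V^*+e\le U+\epsilon$.

Against the trigger strategy, LA faces a Markov decision process (MDP) whose state consists of $s$ and the bit. Let $\Phi$ equal $U+\epsilon$ when the bit is unset, and $V^\rho$ when it is set. With the bit unset, the one-step lookahead of $\Phi$ is $U(s)+\beta_{\rm lo}\epsilon$ for the action $\pi(s)$. For any other action $a$ it is $Q^\rho(s,a)\le U(s)+\epsilon$. With the bit set, it is $Q^\rho(s,a)\le V^\rho(s)$. Thus $\Phi$ dominates its Bellman update, and it bounds the value of every strategy of LA.

Against $\pi$, GA faces an MDP with optimal Q-function $R^\pi(s,\pi(s),\cdot)$, and the bit is never set. Her policy $g$ therefore loses at most $\kappa/(1-\beta)$. ∎

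For $\xi\in(0,1)$, let $k_0$ be the least integer $k_0\ge8\log(72N/\xi)$ from which on all rounds are late. By (3),

$$k_0=O\Big(\frac{L^2M^2}{(1-\beta)^4}+\frac H{1-\beta}\log\frac{2H}{1-\beta}+\log\frac N\xi\Big).$$

**Theorem 5 (Main result):** *Suppose that Assumptions 1 hold, that LA runs LAQGI, and that GA runs DQL.*

1. *Almost surely, from some round on, the pair $(\pi_k,\sigma[\pi_k,g_k,\rho_k])$ is constant and is an exact Nash equilibrium. LA's strategy in it is the greedy policy $\pi^*$ of her limit Q-table.*
2. *With probability at least $1-\xi$, this pair is an $\epsilon_k$-Nash equilibrium for all $k\ge2k_0$, and it is exact for all such $k$ with $\epsilon_k<\Delta$.*

*Proof:* Part 1 follows from Theorem 3 and Lemma 4 with $e=\kappa=0$.

By (4), all rounds from $k_0$ on are good, except with probability at most $72Ne^{-k_0/8}\le\xi$. In that case let $k\ge2k_0$. By Theorem 3 and Lemma 2(c),(d), we may apply Lemma 4 with $e=2\kappa_k/(1-\beta)$ and $\kappa=\kappa_k$. The error is at most $5\kappa_k/(1-\beta)^2=\epsilon_k$. If $\epsilon_k<\Delta$, the output has its final value by Theorem 3, and the equilibrium is exact. ∎

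**Remark 1:** The policy $\pi_k$ depends only on the states and on LA's own actions, so LA can compute it from the schedule. If each $Q^*(s,\cdot)$ has a unique maximizer, she need not know the schedule: the greedy policy of her current table is eventually $\pi^*$.

**Corollary 6:** *Fix $\omega\in(1/2,1)$ and let $\alpha_t=\gamma_t=\bar\gamma_t=(t+1)^{-\omega}$. Suppose that hitting times are bounded by $D$, and take $h=1$. With probability at least $1-\xi$, all outputs are $\epsilon$-Nash equilibria after a number of steps polynomial in*

$$N,\quad D,\quad M,\quad L,\quad 1/p,\quad 1/\lambda,\quad 1/(1-\beta),\quad \log(1/\xi),\quad 1/\epsilon .$$

*With $1/\Delta$ in place of $1/\epsilon$, they are exact equilibria.*

*Proof:* Rounds $2,\dots,k$ contain at most $(4N+2)k$ windows. Their tail conditions hold from a time $t_0=O(k^{5/(2\omega-1)})$ on. Each window contributes at most $k^2+1$ to $\sum_{t\ge t_0}\gamma_t$. Round $k$ therefore ends by time $O\big(t_0+(Nk^3)^{1/(1-\omega)}\big)$. Now apply part 2 of Theorem 5. ∎

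For Boltzmann exploration with $\tau\ge M$, the quantities $1/p$, $1/\lambda$ and $L$ are polynomial in $|\mathcal A|$ and $\tau$.

### B. Necessity of the Memory Bit

**Example 2:** Let $\mathcal S=\{1,2\}$, $\mathcal A=\mathcal B=\{\text{stay},\text{move}\}$, and $\beta_{\rm lo}=\beta_{\rm gl}=1/2$. In state 1, LA's action decides whether the state changes. In state 2, GA's action does. The other agent's action has no effect. The rewards $(r^{\rm lo},r^{\rm gl})$ are:

| | stay | move |
|---|---|---|
| state 1 (LA decides) | $(1,0)$ | $(0,4)$ |
| state 2 (GA decides) | $(4,1)$ | $(0,0)$ |

**Proposition 7:** *In Example 2, let LA use a deterministic stationary policy.*

*(a) For every stationary GA policy, possibly randomized, some agent gains more than $1/4$ from some initial state by a deterministic stationary deviation.*

*(b) There is no Nash equilibrium in which GA responds optimally after every history.*

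The proof is in Section VII-B. Thus, if LA is to use a greedy policy, GA needs memory, and her threat cannot always be credible.

**Remark 2:** Part (a) refutes Theorem 6 of [1]. In Example 2, let both agents use Boltzmann policies and the rate $1/(t+1)$. The tables are bounded, so each triple occurs in any two consecutive steps with conditional probability bounded below. The summability hypotheses of [1] then hold by the conditional Borel–Cantelli lemma. At a low temperature, that theorem would yield a deterministic stationary pair with error below $1/4$.

The faulty step is Lemma 5 of [1]. GA's update there evaluates the next state $s'$ as if LA repeated her current action, whereas LA will play $\pi(s')$. This is why (2) uses $\pi(S_{t+1})$.

**Remark 3:** Some responsiveness is necessary. If LA explores uniformly, GA's observations do not depend on $r^{\rm lo}$. In Example 2, raise LA's reward in state 1 to $100$, either for staying or for moving. The chosen action becomes strictly dominant there. GA's unique best replies in state 2 differ between the two games, so no rule of GA succeeds in both.

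## V. Hierarchies of Agents

Consider $n$ agents with action sets $\mathcal A_1,\dots,\mathcal A_n$, each of size at least two. Agent $j$ observes the states, her own rewards, and the actions of agents $1,\dots,j-1$ before she acts. Agents $2,\dots,n$ share a source of random numbers. Put $N=|\mathcal S|\prod_j|\mathcal A_j|$, and choose $M$ and $\beta$ to cover all agents.

Define LA-GA games $\Gamma_j$ and policies $\pi_j^*$ recursively. In $\Gamma_j$, the agents $i<j$ are frozen at $\pi_i^*$, agent $j$ is LA, and the later agents jointly act as GA. For $j=n$, GA has a single action. Let $\pi_j^*$ be the policy $\pi^*$ of $\Gamma_j$.

Given policies $\pi_j$ and threats $\rho_j$, the *trigger profile* is as follows. Agent $i$ plays $\pi_i$ until she sees some agent $j<i$ depart from $\pi_j$. From then on she plays her component of $\rho_j(S_t,A_t^j)$, where $j$ is the first such agent, in time and then in index. She needs $i$ memory states.

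For learning, agents $j+1,\dots,n$ run a copy of DQL aimed at agent $j$, without the table $R$ and without $g_k$. This copy maintains $\pi_j$ and $\rho_j$. Each agent $j\ge2$ also computes $\pi_j$ from her own frequencies. All copies share the windows, with $h=|\mathcal S|+2n$. A round has $2N+1$ phases, and a copy fills its spare phases with $\rho_j^\delta$.

At each step of round $k$, the agents $2,\dots,n$ draw a fresh *level* $\Lambda_t\in\{1,\dots,n\}$ with $\Pr(\Lambda_t\ge j)=k^{-2(j-1)}$. Agent 1 always runs LAQGI. At level $j$:

- agents $i$ with $2\le i<j$ play their current $\pi_i$;
- agent $j$ samples from her learning policy, applied to her own table on $\mathcal S\times\mathcal A_j$;
- the later agents jointly play the current policy of copy $j$.

Every step is a *$1$-step*. For $j\ge2$, a *$j$-step* is a step with $\Lambda_t=j$ and $A_t^1=\pi_1(S_t)$. Agent $j$ applies update (1), and copy $j$ counts frequencies, in $j$-steps only.

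**Theorem 8:** *Suppose that the game is communicating and that every agent satisfies (A2) and (A3), with common bounds $\gamma_t,\bar\gamma_t$. Almost surely, all tables converge, all $\pi_j$ and $\rho_j$ are eventually constant, and the resulting trigger profile is an exact Nash equilibrium.*

The proof is in Section VII-C.

## VI. Conclusion and Future Work

Information asymmetry does lead Q-learning to an equilibrium, and even to an exact one. The informed agent has to use her observations both to learn a threat and to detect deviations.

Several questions remain. The exponents in Corollary 6 are large and not optimized. Assumption (A2) excludes $\epsilon$-greedy exploration, and we do not know whether the result holds for it. Finally, the learned equilibrium need not be efficient, and we make no claim about the rewards collected during training.

## VII. Appendix

### A. Missing Proofs in Section III

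**1) Concentration.** Fix a round $k\ge3$ and let $\ell=Hk^h$. Cut the round into consecutive blocks of $\ell$ steps, discarding an incomplete last block. Let $\gamma^{(j)}$ be the value of $\gamma_t$ at the last step of block $j$. Let $\chi_j(y)$ indicate that the triple $y$ occurs in block $j$.

Let $w_{t+1}$ be the bracket in (1) minus its conditional mean given the history up to $A_t$. Define $w'_{t+1}$ likewise from (2), conditioning on the history up to $B_t$. Both are bounded by $2M$. Within the round, consider the martingale difference sequences

$$\frac{\alpha_t\mathbf 1\{(S_t,A_t)=x\}\,w_{t+1}}{2M},\qquad\frac{\gamma_t\mathbf 1\{(S_t,A_t,B_t)=y\}\,w'_{t+1}}{2M},$$

$$\gamma_t\mathbf 1\{S_t=s\}\big(\mathbf 1\{A_t=a\}-F_a(Q_t(s,\cdot))\big),\qquad\gamma^{(j)}\big(\chi_j(y)-\mathbb E[\chi_j(y)\mid\text{history before block }j]\big).$$

There are at most $4N$ of them. Let $\mathcal E_k$ be the event that, in each sequence, every sum of consecutive terms has absolute value at most $\delta^2$.

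The terms have deterministic bounds whose squares sum to at most $k^{-5}$, by the definition of the last window of round $k-1$. By the maximal Azuma–Hoeffding inequality, the partial sums of one sequence leave $[-\delta^2/2,\delta^2/2]$ with probability at most $2e^{-k/8}$. A union bound proves (4).

**2) Behavior in one phase.**

**Lemma 9:** *Let $[u,v)$ be a phase of a good round, with policy $\eta$, and let $\pi$ be the policy used in (2) during this phase. Then:*

*(a) $\|Q_t-Q^\eta\|\le\|Q_u-Q^\eta\|+K\delta^2$ for $u\le t\le v$.*

*(b) $\|Q_t-Q^\eta\|\le K\delta^2$ in the second window and at $t=v$.*

*(c) Statements (a) and (b) also hold for $R_t$ and $R^\pi$.*

*(d) $|f(a|s)-F_a(Q^\eta(s,\cdot))|\le2LK\delta^2$ for all $s,a$.*

*These statements remain true if the conditional mean of the bracket in (1) differs from $(T_\eta Q_t)(S_t,A_t)$ by at most $2M\delta^2$.*

*Proof:* *Visits.* Let $J$ be an interval in the round. Since $\gamma_t$ is nonincreasing, $\ell\gamma^{(j)}$ is at least the sum of $\gamma_t$ over the $\ell$ steps following block $j$. As $j$ ranges over the blocks contained in $J$, these following steps cover all but at most $2\ell$ steps of $J$. Hence

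$$\sum_j\gamma^{(j)}\ge\frac1\ell\sum_{t\in J}\gamma_t-2.$$

Each $\chi_j(y)$ has conditional mean at least $1/2$. On $\mathcal E_k$ we therefore have

$$\sum_{t\in J}\gamma_t\mathbf 1\{(S_t,A_t,B_t)=y\}\ge\sum_j\gamma^{(j)}\chi_j(y)\ge\frac1{2\ell}\sum_{t\in J}\gamma_t-2.\tag{5}$$

Call $J$ *covering* if $\sum_{t\in J}\gamma_t\ge6\ell$. The left side of (5) is then at least $1$. A window has total weight at least $k\ell/H$, and $\gamma_t\le1$. It thus contains $\lfloor k/(7H)\rfloor$ disjoint covering intervals, and this number is positive by (3).

*Noise.* Let $X_t$ be either table, with operator $T$ and fixed point $X^*$. Let $\psi_t(i)$ be the learning rate if entry $i$ is updated at time $t$, and zero otherwise. Then

$$X_{t+1}(i)=(1-\psi_t(i))X_t(i)+\psi_t(i)\big[(TX_t)(i)+w_{t+1}+\iota_t\big].$$

Here $|\iota_t|\le2M\delta^2$ is the permitted bias, and $w'$ replaces $w$ for GA. Define

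$$W_t(i)=\sum_{j=u}^{t-1}c_j\psi_j(i)(w_{j+1}+\iota_j),\qquad c_j=\prod_{l=j+1}^{t-1}(1-\psi_l(i)).$$

The weights $c_j$ are nonnegative, nondecreasing in $j$, and end at $1$. By summation by parts, the $w$-part of $W_t(i)$ is a convex combination of sums of consecutive terms $\psi_j(i)w_{j+1}$. It is thus at most $2M\delta^2$ in absolute value. The same bound holds for the $\iota$-part, because $\sum_jc_j\psi_j(i)\le1$. Hence $\|W_t\|\le\nu:=4M\delta^2$.

*Contraction.* Put

$$Y_t=X_t-X^*-W_t,\qquad\theta=\frac{\beta\nu}{1-\beta},\qquad Z_t=\max(\|Y_t\|-\theta,0).$$

We have $Y_{t+1}(i)=(1-\psi_t(i))Y_t(i)+\psi_t(i)(TX_t-TX^*)(i)$. Since $\beta(\theta+\nu)=\theta$, also $\|TX_t-TX^*\|\le\beta Z_t+\theta$. Consequently,

$$|Y_{t+1}(i)|-\theta\le(1-\psi_t(i))\big(|Y_t(i)|-\theta\big)+\psi_t(i)\beta Z_t .$$

So $Z_t$ is nonincreasing. Over a covering interval, (5) and $\alpha_t\ge\gamma_t$ give $\prod_t(1-\psi_t(i))\le e^{-1}<1/2$ for every entry $i$. Thus $Z$ shrinks at least by the factor $(1+\beta)/2$ over such an interval.

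Now $Z_u\le\|X_u-X^*\|\le2M$. By (3), $Z_t\le2M\delta^2$ from the end of the first window on. Since $\|X_t-X^*\|\le Z_t+\nu/(1-\beta)$, statements (a)–(c) follow.

*Frequencies.* The denominator of $f(a|s)$ is at least $1$ by (5). On $\mathcal E_k$, the frequency $f(a|s)$ is therefore within $\delta^2$ of a weighted average of the numbers $F_a(Q_t(s,\cdot))$ over the second window. By (b), each of these is within $LK\delta^2$ of $F_a(Q^\eta(s,\cdot))$. This proves (d). ∎

**3) Proof of Lemma 2.** Every policy $\eta$ used with the current threat $\rho$ gives $\rho(x)$ probability at least $1-2\delta$. Hence $\|T_\eta Q^\rho-Q^\rho\|\le4M\delta$, and

$$\|Q^\eta-Q^\rho\|\le K\delta.\tag{6}$$

Consider the test of $(x,b)$, with $x=(s,a)$. Put

$$m=Q^\rho(x)-(GQ^\rho)(x,b),\qquad z=f_0(a|s)-f_1(a|s).$$

Apply Lemma 1 to $\eta=\eta_0$ and $\eta'=\eta_1$. Here

$$d=\delta\big[(GQ^{\eta_0})(x,b)-(GQ^{\eta_0})(x,\rho(x))\big].$$

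By (6) and Lemma 9(d),

$$|d+\delta m|\le2K\delta^2,\qquad|z+\varphi|\le4LK\delta^2 .\tag{7}$$

*(a)* Suppose $m\le0$. Then $d\ge-2K\delta^2$, and Lemma 1 gives $-\varphi\le2LK\delta^2/(1-\beta)$. By (7) and (3),

$$z\le\frac{6LK\delta^2}{1-\beta}\le\delta^{3/2},$$

so no switch occurs. Thus a switch implies $m>0$. Now apply Lemma 1 to the old and the new threat, for which $d=-m<0$. This proves (a).

*(b)* Suppose that no switch occurs. Then $-\varphi\le\delta^{3/2}+4LK\delta^2\le2\delta^{3/2}$. Lemma 1 gives $-d\le2\delta^{3/2}/(\lambda(1-\beta))$. By (7) and (3),

$$m\le\frac{2\sqrt\delta}{\lambda(1-\beta)}+2K\delta\le\kappa_k .$$

Hence, whether or not a switch occurs, the threat $\rho'$ held just after the test satisfies

$$Q^{\rho'}(x)\le(GQ^{\rho'})(x,b)+\kappa_k .$$

By (a), $Q^{\rho_{k+1}}\le Q^{\rho'}\le Q^{\rho_k}$. Since $G$ is monotone and every $(x,b)$ is tested,

$$Q^*\le Q^{\rho_{k+1}}\le T_*Q^{\rho_k}+\kappa_k\le Q^*+\beta e_k+\kappa_k .$$

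*(c)* In the reading phase, Lemma 9(d), (6) and (3) give

$$|f(a|s)-F_a(Q^{\rho_k}(s,\cdot))|\le2LK\delta^2+LK\delta\le\sqrt\delta/3 .$$

By property 2 of (A2), a maximizer of $Q^{\rho_k}(s,\cdot)$ also maximizes $F_a$, so it passes the threshold. For any passing action, $F_a$ is within $5\sqrt\delta/3$ of its maximum. By the same property, its Q-value is within $5\sqrt\delta/(3\lambda)\le\kappa_k$ of the maximum.

*(d)* At the end of the round, Lemma 9(c) gives $\|R_t-R^{\pi_k}\|\le K\delta^2\le\delta/2$. So every maximizer passes, and every passing action is within $2\delta\le\kappa_k$ of the maximum. ∎

**4) Proof of Theorem 3.** By (4) and the Borel–Cantelli lemma, almost surely all rounds from some $k_1$ on are good. Let $k\ge2k_1$ and $j=\lceil k/2\rceil$. Iterating Lemma 2(b) from round $j$ gives

$$e_k\le2M\beta^{\lfloor k/2\rfloor}+\frac{\kappa_j}{1-\beta}.$$

By (3), the first term is at most $2Mk^{-2}\le\kappa_k/2$. Also $\kappa_j\le\sqrt2\,\kappa_k$. Hence $e_k\le2\kappa_k/(1-\beta)$.

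Suppose now that $\epsilon_k<\Delta$, so that $e_k<\Delta$ and $\kappa_k<\Delta$. For every $x$,

$$0\le(GQ^*)(x,\rho_k(x))-Q^*(x)\le Q^{\rho_k}(x)-Q^*(x)<\Delta .$$

By the definition of $\Delta$, the first difference vanishes. Thus $T_{\rho_k}Q^*=Q^*$, and $\rho_k$ is optimal. No further switch can occur, because by Lemma 2(a) it would push $Q^\rho$ below $Q^*$.

By Lemma 2(c), the actions passing step 1 are exactly the maximizers of $Q^*(s,\cdot)$. So $\pi_k=\pi^*$. Lemma 2(d) then gives $g_k=g^*$ in the same way.

In all subsequent phases, $\|Q^\eta-Q^*\|\le K\delta$ by (6). Lemma 9(b) gives $\|Q_t-Q^*\|\le2K\delta$ at the end of each phase. By Lemma 9(a), this error grows by at most $3K\delta$ during the next phase. Hence $Q_t\to Q^*$. The same argument with Lemma 9(c) gives $R_t\to R^{\pi^*}$. ∎

### B. Missing Proofs in Section IV

*Proof of Proposition 7:* (a) Let $q$ be the probability that GA stays in state 2 after LA's prescribed action. In each deviation below, LA keeps that prescribed action in state 2.

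Suppose first that LA stays in state 1.

- From state 2, GA earns $2q/(2-q)$, while always staying earns $2$. For $q\le3/4$ she gains at least $4/5$.
- From state 1, LA earns $2$, while moving once and staying ever after earns $(1+3q)/(2-q)$. For $q\ge3/4$ she gains at least $3/5$.

Suppose next that LA moves in state 1.

- From state 2, GA earns $4(2-q)/(3-q)$, while always moving earns $8/3$. For $q\ge1/2$ she gains at least $4/15$.
- From state 1, LA earns $8q/(3-q)$, while always staying earns $2$. For $q\le1/2$ she gains at least $2/5$.

In each case the deviating agent faces an MDP, so a deterministic stationary deviation does at least as well.

(b) If LA stays in state 1, GA's optimal Q-values in state 2 are $2$ for staying and $0$ for moving. If LA moves, they are $7/3$ and $8/3$. A strategy that is optimal after every history therefore always takes the same action in state 2. GA's action in state 1 has no effect, so part (a) applies. ∎

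### C. Missing Proofs in Section V

*Proof of Theorem 8:* We first check exploration. Level 1 has probability at least $3/4$. Hence, at every step of round $k$, each joint action has conditional probability at least $c/k$, for a constant $c>0$. Every level has probability at least $k^{-2(n-1)}$. In state $s$, a $j$-step with any prescribed action of agent $j$ therefore occurs with probability at least $p^2k^{-2(n-1)}$.

Since the game is communicating, each pair $(s,a_j)$ occurs in a $j$-step within $|\mathcal S|$ steps with probability at least $c'k^{-h}$, for a constant $c'>0$. For a suitable $H$, it occurs within $Hk^h$ steps with probability at least $1/2$.

For each $j$, form the first, third and fourth families of martingale differences from Section VII-A, counting only $j$-steps and using pairs $(s,a_j)$ in place of triples. Whether a step is a $j$-step is decided before agent $j$ draws her action, so these are again martingale differences. The Azuma–Hoeffding bound is unchanged. Almost surely, all sufficiently large rounds are therefore good for all copies.

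We now argue by induction on $j$. Suppose that $\pi_i=\pi_i^*$ for all $i<j$ from some round on. The $j$-steps are then transitions of $\Gamma_j$. For $j\ge2$, the later agents play exactly the current policy of copy $j$ in these steps. For $j=1$, they do so except with probability $\delta^2$, which biases the bracket in (1) by at most $2M\delta^2$. Lemma 9 permits this bias.

Parts (a), (b) and (d) of Lemma 9 use only visits to LA's pairs, so they hold for copy $j$. Consequently, so do Lemma 2(a)–(c) and the conclusions of Theorem 3 about $Q_t$, $\pi_k$ and $\rho_k$. Their proofs do not use the table $R$ and allow an arbitrary initial threat. Thus agent $j$'s table converges, $\pi_j$ is eventually $\pi_j^*$, and $\rho_j$ is eventually a fixed optimal threat of $\Gamma_j$. This completes the induction.

Finally, suppose that only agent $j$ deviates from the limiting trigger profile. The earlier agents do not observe her actions and continue to play $\pi_i^*$. The later agents jointly play $\sigma[\pi_j^*,g,\rho_j]$ in $\Gamma_j$, with $g=(\pi^*_{j+1},\dots,\pi_n^*)$. The first assertion of Lemma 4 holds for every $g$. With $e=\kappa=0$, it shows that agent $j$ gains nothing. ∎
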